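# Global Convergence of the Straight-Through Estimator from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The straight-through estimator (STE) trains a network with quantized activations by using a surrogate derivative in the backward pass. For a two-linear-layer network with binary activation and Gaussian data, Yin et al. (2019a) showed that the ReLU and clipped ReLU STEs lead to a critical point. They assume infinitely many samples and a filter that never approaches the origin. We remove both assumptions for the same algorithm and for a class of STEs that contains the usual choices. Suppose that the network has $m$ patches of dimension $n$ and that both layers are trained on one set of $N$ samples. From an explicit set of initializations, coarse gradient descent approaches the true parameters at a linear rate, up to an error $\tilde O((m+n)/N)$ for noiseless labels. This error is minimax optimal up to logarithms when $m=O(n)$. With infinitely many samples, we prove linear convergence of the whole sequence and almost sure avoidance of saddle points. We also determine the STEs for which a large initial norm always keeps the filter away from the origin.

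## 1 Introduction

Quantized activations reduce the cost of inference, but they make the training loss piecewise constant in the weights that feed them. The standard remedy is the straight-through estimator (Hinton, 2012; Bengio et al., 2013), which back-propagates through a surrogate of the activation. The resulting direction is called the coarse gradient. In general it is not the gradient of any function, so the usual convergence theory does not apply.

Yin et al. (2019a) analyzed this method on a convolutional network with two trainable layers. By their main theorem, the ReLU and clipped ReLU STEs decrease the population loss and lead to a saddle point or a local minimizer, while the identity STE is unstable near spurious minimizers. The theorem requires exact expectations, and it assumes that $\|w^t\|\ge c_w>0$ along the whole trajectory. Its proof gives subsequential convergence without a rate. This paper addresses the next question: *does the same algorithm find the true parameters from a small sample, under conditions on the initialization alone?*

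### 1.1 Related Works

The network is the binary version of the model of Du et al. (2018b). Yin et al. (2019b) analyzed a normalized variant of the algorithm. Long et al. (2021) treated a class of monotone STEs for classification, and Long et al. (2023) treated quantized weights. These are population results.

The closest finite-sample result for STE is due to Jeong et al. (2025). They use the same architecture with a binary filter, the ReLU STE and a *known* second layer. They recover the filter from order $n^2$ samples by averaging the iterates, and show that the iterates themselves visit it given order $n^4$ samples. Cao and Gu (2019) train both layers with the identity surrogate and weight normalization, and obtain an error of order $N^{-1/2}$ up to logarithms. They require a Lipschitz activation, which excludes quantization. Ying (2026) proves generalization bounds for the identity STE with hinge loss and a fixed output layer. Eamaz (2026) shows that wide networks with rounded activations can fit their training data exactly. The last two papers do not concern parameter recovery.

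We borrow several ideas. In one-bit compressed sensing, a fluctuation bound that shrinks with the angle to the truth yields the rate $1/N$ (Friedlander et al., 2020; Matsumoto and Mazumdar, 2022). Our Lemma 3 is a bound of this kind. Lemma 2 adapts the sign-change principle for totally positive systems (Schwarz, 1970; Alseidi et al., 2019). Our control of $\|w^t\|$ resembles the balancing of layers in Du et al. (2018a). The exclusion of saddle points follows Lee et al. (2016) and Panageas and Piliouras (2017).

### 1.2 Main Contributions

**Finite samples.** We prove linear convergence to the true parameters, up to the statistical error, with both layers trained and the same data reused at every step (Theorem 2). No assumption is made on the trajectory. With a suitable initialization, $\tilde O(m+n)$ samples suffice (Corollary 1). To our knowledge, this is the first finite-sample recovery guarantee for STE with a discontinuous activation and an unknown second layer.

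**Infinitely many samples.** Theorem 1 extends the convergence theorem of Yin et al. (2019a) from two STEs to all admissible ones. It adds an explicit step size, linear convergence of the whole sequence, and avoidance of saddle points. For the ReLU and clipped ReLU STEs, it derives their hypothesis on $\|w^t\|$ from a condition at $t=0$, and the order of that condition is sharp.

**The choice of STE.** What distinguishes the STEs is whether the surrogate derivative vanishes on the negative half-line. If it does not, as for the identity, the filter is pulled towards the origin. In the population dynamics, this collapse is the only way for descent to fail. When no collapse occurs, such an STE reaches a *global* minimizer for generic true parameters.

**Organization.** Section 2 describes the model. Section 3 states the results and the key lemmas, and Section 4 discusses sharpness. All proofs are in the appendix.

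**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_H^2=z^\top Hz$. The all-ones vector in $\mathbb R^m$ is $\mathbf 1$, and $\odot$ is the entrywise product. We write $\Delta a_t=a_{t+1}-a_t$. The variables $X,X'$ are independent standard normals with density $\phi$ and distribution function $\Phi$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Learning a Binary Activation CNN from Samples

The input $Z\in\mathbb R^{m\times n}$, with $n\ge2$, has i.i.d. $\mathcal N(0,1)$ entries and rows $Z_i^\top$. The network outputs $v^\top\sigma(Zw)$, where $\sigma(z)=1_{\{z>0\}}$ acts entrywise. The label is
$$y=(v^*)^\top\sigma(Zw^*)+\xi,\qquad \|w^*\|=1,\quad v^*\neq0 .$$
The noise $\xi$ is independent of $Z$, has mean zero, and satisfies $\mathbb E\exp(\xi^2/\tau^2)\le2$. The value $\tau=0$ stands for $\xi=0$.

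### 2.1 Coarse Gradient Descent

Let $\rho=\mu'$ be the derivative of the surrogate activation $\mu$. The residual and the coarse gradient are
$$\mathcal E=v^\top\sigma(Zw)-y,\qquad g=\mathcal E\,Z^\top(\rho(Zw)\odot v).$$
Let $\hat{\mathbb E}$ denote the average over $N\ge m+n$ i.i.d. samples $(Z^k,y^k)$. We study the iteration
$$v^{t+1}=v^t-\eta\,\hat{\mathbb E}[\mathcal E\,\sigma(Zw)],\qquad w^{t+1}=w^t-\eta\,\hat{\mathbb E}[g],\tag{1}$$
where both averages are evaluated at $(v^t,w^t)$. The case $N=\infty$ means $\hat{\mathbb E}=\mathbb E$, which is Algorithm 1 of Yin et al. (2019a).

We call $\rho:\mathbb R\to[0,1]$ **admissible** if it is nondecreasing on $(-\infty,0)$, nonincreasing on $(0,\infty)$, and not almost everywhere zero. It is **one-sided** if it vanishes on $(-\infty,0)$, and **two-sided** otherwise. The ReLU and clipped ReLU STEs are one-sided. The identity, leaky ReLU, hard tanh and sigmoid STEs are two-sided. Every STE below is admissible.

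We assume $\|v^*\|=1$ without loss of generality. Indeed, (1) is unchanged if we divide $v$ and $y$ by $\|v^*\|$, divide $w$ by $\|v^*\|^2$, and replace $\rho$ by the admissible function $\rho(\|v^*\|^2\,\cdot)$.

### 2.2 Preliminaries

For $w\ne0$, let $\theta\in[0,\pi]$ be the angle between $w$ and $w^*$, and put
$$r=\|w\|,\qquad u=w/r,\qquad x=2\theta/\pi\in[0,2],\qquad p=v^\top v^* .$$
Choose a unit vector $u_\perp\perp u$ with $w^*=u\cos\theta+u_\perp\sin\theta$. Define
$$H=I+\mathbf 1\mathbf 1^\top,\qquad \chi=\frac{(\mathbf 1^\top v^*)^2}{m+1},\qquad \kappa=(v^*)^\top H^{-1}v^*=1-\chi,$$
$$\bar v(x)=v^*-xH^{-1}v^*,\qquad \delta=v-\bar v(x),\qquad \bar p=1-\kappa x .$$
By Lemma 1 of Yin et al. (2019a), the noiseless population loss $f$ is given by the first formula below. The other two follow directly.
$$f=\tfrac18\|v-v^*\|_H^2+\tfrac14xp,\qquad \nabla_vf=\tfrac14H\delta,\qquad p=\bar p+\delta^\top v^*.\tag{2}$$

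We call $(v,w)$ **critical** if $\delta=0$ and $p\sin\theta=0$. Critical points with $x=0$ are global minimizers. If $\kappa>1/2$, those with $x=1/\kappa$ are saddle points and those with $x=2$ are local minimizers (Yin et al., 2019a, Proposition 1). If $\kappa\le1/2$, the remaining critical points have $x=2$ and are not local minimizers. Finally, set
$$x_*=\min\{2,1/\kappa\}\in[1+\chi,\,2],\qquad D=1+\|v^0\| .$$

## 3 Main Results

We begin with $N=\infty$. The following is the hypothesis of Yin et al. (2019a), with the step size made explicit:
$$\|w^t\|\ge c_w>0\ \text{ for all }t,\qquad 0<\eta\,(m+1)\le\min\Big\{1,\ \frac{c_w}{30D^2}\Big\}.\tag{H}$$

**Theorem 1 (Population convergence).** *Let $N=\infty$.*

*(a) Under (H), the loss $f(v^t,w^t)$ is nonincreasing, and $(v^t,w^t)$ converges to a critical point. The distance to the limit is $O(\varrho^t)$ for some $\varrho<1$ that may depend on the trajectory. For fixed $\eta$ and $c_w$, the initializations that satisfy (H) and do not lead to a local minimizer form a Lebesgue null set.*

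*(b) Under (H), if the STE is two-sided, $m>1$ and $\mathbf 1^\top v^*\ne0$, then the limit is a global minimizer.*

*(c) There is an absolute constant $C_0$ with the following property. If the STE is one-sided, $\|w^0\|\ge C_0D^2$ and $0<\eta\le1/(m+1)$, then (H) holds with $c_w=30D^2$.*

For finite $N$, put
$$\epsilon=\sqrt{\frac{m+n}{N}}\,\log N,\qquad \bar\epsilon=(1+\tau)\epsilon .$$
For $N=\infty$, put $\epsilon=\bar\epsilon=0$.

**Theorem 2 (Recovery from finitely many samples).** *For each $\omega\in(0,1]$ there is a constant $C_\omega$ with the following property. Let $0<\eta\le1/(m+1)$, and let the initialization satisfy*
$$\gamma:=x_*-x_0>0,\qquad \gamma\ge\omega(x_*-1),\qquad \|w^0\|\ge C_\omega\big(D^2+\|v^0\|/\gamma\big).\tag{3}$$
*There is a constant $K$, depending only on $\omega$, $\rho$ and $\|w^0\|$, such that if $\bar\epsilon\le\gamma/K$, then with probability at least $1-N^{-(m+n)}$,*
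$$\theta_t+\|v^t-v^*\|\le\frac K\gamma\,e^{-\eta t/K}+K(\epsilon^2+\tau\epsilon)\qquad\text{for all $t$ with }\eta t\,\bar\epsilon\le1 .\tag{4}$$
*The event does not depend on the STE, the step size or the initialization. For $N=\infty$, (4) holds deterministically for all $t$.*

Every $v^0$ and every direction with $x_0<x_*$ satisfy (3) for some $\omega$, once $\|w^0\|$ is large enough. The next result gives two initializations that do not use $w^*$.

**Corollary 1.** *Take $v^0=0$, $\|w^0\|=C_{1/2}$ and $\eta=1/(m+1)$. There are a constant $K'$ depending only on $\rho$ and a time $t\le K'(m+1)\log N$ such that*
$$\theta_t+\|v^t-v^*\|\le K'\left(\frac{(m+n)\log^2N}{N}+\tau\sqrt{\frac{m+n}N}\,\log N\right)\tag{5}$$
*in each of the following cases.*

1. *(Random start.) The direction of $w^0$ is uniform and $\bar\epsilon\le\chi/K'$. Then (5) holds with probability at least $1-e^{-n\chi^2/8}-N^{-(m+n)}$.*
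2. *(Arbitrary $v^*$.) Let $\bar\epsilon\le1/K'$, and let $\hat u$ be a top right singular vector of $\hat{\mathbb E}[(y-\hat{\mathbb E}y)Z]$. With probability at least $1-N^{-(m+n)}$, (5) holds for at least one of the two initial directions $\pm\hat u$.*

**Remark 1.** Average pooling, where $v^*\propto\mathbf 1$, has $\chi\ge1/2$. A single random start then succeeds with $\tilde O(m+n)$ samples for bounded $\tau$.

**Remark 2.** The time restriction in (4) serves only to control $\|w^t\|$. If $w^t$ is rescaled to its initial norm after every step, Steps 1–3 of the proof give (4) for all $t$.

**Remark 3.** If $w^*\in\{\pm n^{-1/2}\}^n$, the signs of $w^t$ are correct once $\theta_t<n^{-1/2}$. By Corollary 1, $\tilde O(\sqrt n\,(m+n))$ noiseless samples suffice for this, with $v^*$ unknown. The bound of Jeong et al. (2025) is of order $n^2$ with $v^*$ known. Their algorithm differs from (1), since it quantizes the filter during training.

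We now describe the three main ingredients of the proofs.

### 3.1 The Expected Coarse Gradient of a General STE

Define
$$\alpha(r)=\mathbb E\big[|X|\rho(rX)1_{\{X<0\}}\big],\quad \beta(r)=\mathbb E[X\rho(rX)],\quad q(r,\theta)=\frac{\sin\theta}{\sqrt{2\pi}}\,\mathbb E\rho(rX\sin\theta),$$
$$J=\|v\|^2-(1-x)p,\qquad \bar J(x)=\chi x\Big(1-\frac x{m+1}\Big)\ge0 .$$
We have $\alpha\equiv0$ for a one-sided STE, and $\alpha>0$ everywhere for a two-sided STE. Also $\alpha,|\beta|\le1$. The function $s\mapsto\mathbb E\rho(sX)$ is positive and nonincreasing for $s>0$, so
$$\frac{\mathbb E\rho(RX)}{\sqrt{2\pi}}\,\sin\theta\le q\le\tfrac12\sin\theta\qquad\text{for }r\le R.\tag{6}$$

**Lemma 1.** *For $w\neq0$,*
$$\mathbb E[g]=\big(2\beta\,v^\top\nabla_vf+\alpha J+ph\big)u-pq\,u_\perp ,\tag{7}$$
*where $h=h(r,\theta)$. Moreover,*
$$|h|\le2q,\qquad \alpha\sin\theta\le2q,\qquad |J-\bar J(x)|\le(\|v\|+2)\|\delta\|,\qquad |\beta'(r)|\le4/r .$$

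The radial part of (7) has three terms. The first is controlled by the motion of $v$, and the third by the motion of $\theta$. Only $\alpha J$ can persist when $v$ and $\theta$ are at rest, and it then shrinks $w$.

### 3.2 The Angle Turns at Most Twice

To use (7), we need to bound the total distance travelled by $v$ and $\theta$.

**Lemma 2.** *Let $N=\infty$, let $\eta$ be as in (H), and suppose that $r_t\ge c_w$ for $t\le T$. Then $f$ does not increase in these steps. The sequence $p_0,\dots,p_T$, with zeros omitted, changes sign at most twice, and*
$$\sum_{t\le T}|\Delta x_t|\le6,\qquad \sum_{t\le T}\|\Delta v^t\|\le20D .$$

### 3.3 The Sampling Error

Since the data are reused, the error must be bounded uniformly in $(v,w)$. Define $\nu$ and $\zeta$ by
$$\hat{\mathbb E}[\mathcal E\,\sigma(Zw)]=\nabla_vf+\nu,\qquad \hat{\mathbb E}[g]=\mathbb E[g]+2\beta\,(v^\top\nu)\,u+\zeta .$$

**Lemma 3.** *If $\epsilon\le c$, then with probability at least $1-N^{-(m+n)}$, for all $v$, all $w\ne0$ and all admissible $\rho$,*
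$$\|H^{-1/2}\nu\|\le C\epsilon S,\qquad \|\zeta\|\le C\epsilon\|v\|S,\qquad\text{where }S=\|\delta\|_H+\sqrt x+\tau+\epsilon .$$

Near the truth, the drift has order $x$ and the noiseless error has order $\epsilon\sqrt x$. They balance at $x\approx\epsilon^2$. The term $v^\top\nu$ can be $\sqrt m$ times larger than the bound on $\zeta$, but it merges with the first term of (7):
$$\Delta w=\big(2\beta\,v^\top\Delta v-\eta\alpha J-\eta ph\big)u+\eta pq\,u_\perp-\eta\zeta .\tag{8}$$
Since $2v^\top\Delta v=\Delta\|v\|^2-\|\Delta v\|^2$, its contribution nearly telescopes. This avoids an extra factor of $m$ in the sample size.

## 4 Sharpness

**Proposition 1.**

1. *Let $N=\infty$ and use the ReLU STE. If $\theta_0=0$ and $\|w^0\|\le(\|v^0\|^2-1)/\sqrt{2\pi}$, then (H) fails for every $\eta$ and $c_w$.*
2. *Let $N=\infty$, $m>1$ and $\mathbf 1^\top v^*\neq0$, and use a two-sided STE. If $\theta_0=\pi$, then (H) fails for every $\eta$ and $c_w$, however large $\|w^0\|$ is.*
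3. *Let $v^*=(1,0,\dots,0)^\top$ and $\tau=0$. For every estimator $\hat w$ based on $N$ samples, there is a $w^*$ such that, with probability at least $1/2$, the angle between $\hat w$ and $w^*$ exceeds $(n-1)/(2eN)$.*

Thus, in Theorem 1(c), the order $D^2$ cannot be lowered and one-sidedness cannot be dropped. Part 3 is the standard counting bound (cf. Jacques et al., 2013). It shows that the noiseless rate in (5) is minimax optimal up to a factor $\log^2N$ when $m=O(n)$.

## 5 Concluding Remarks

We showed that coarse gradient descent recovers both layers of a binary activation CNN from nearly linearly many samples, for every admissible STE. The choice of STE matters mainly through the norm of the filter.

The analysis is limited to Gaussian data and a single filter, and the constants are large and not optimized. We do not describe the dynamics after the filter collapses. It remains open whether a random start needs only $\tilde O(m+n)$ samples when $\chi$ is close to zero.

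## Appendix

### A. Supporting Lemmas

**Lemma 4.** *Let $w^+=r'u+\eta pq\,u_\perp+z$, where $|r'-r|\le r/2$, $\eta|p|\le r/20$ and $z\perp u$. Then the value of $x$ at $w^+$ is*
$$x^+=x-\eta kp+\iota,\qquad\text{with}\quad \frac q{3r}\le k\le\frac{2q}r\le\frac{\sin\theta}r,\qquad |\iota|\le\frac{4\|z\|}r .$$
*If $z=0$, then $w^+$ lies in the plane of $u,u_\perp$ and makes an angle of at most $(\sin\theta)/20$ with $w$.*

**Proof.** The vector $\tilde w=w^+-z$ is obtained from $u$ by scaling and rotating through $\varphi=\arctan(\eta pq/r')$ towards $u_\perp$. By (6), $|\tan\varphi|\le(\sin\theta)/20$. Hence $\theta-\varphi\in[0,\pi]$ is the angle between $\tilde w$ and $w^*$. Take $k=\frac{2q}{\pi r'}\cdot\frac{\varphi}{\tan\varphi}$, where the last factor lies in $[0.99,1]$ and is read as $1$ if $\varphi=0$. Finally, the angle between $\tilde w$ and $w^+$ is at most $\pi\|z\|/\|\tilde w\|\le2\pi\|z\|/r$. ∎

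Let $\mathcal F$ consist of the constant $1$, the variable $\xi/\tau$ (if $\tau>0$), and the functions
$$A_{a,u}=\sum_ia_i\big(\sigma(Z_i^\top u)-\tfrac12\big),\qquad B_u=\sum_iv_i^*\big(\sigma(Z_i^\top u)-\sigma(Z_i^\top w^*)\big),$$
$$A_{a,u,\tilde u,b}=\sum_ia_i\big(Z_i^\top\tilde u\;1_{\{Z_i^\top u>b\}}-\phi(b)\,\tilde u^\top u\big).$$
Here $a\in\mathbb R^m$ and $u,\tilde u\in\mathbb R^n$ range over unit vectors, and $b\in\mathbb R$.

**Lemma 5.** *If $\epsilon\le c$, then with probability at least $1-N^{-(m+n)}$,*
$$|(\hat{\mathbb E}-\mathbb E)[AB]|\le C\epsilon\,(\|B\|_{L^2}+\epsilon)\qquad\text{for all }A,B\in\mathcal F.\tag{9}$$

**Proof.** Put $d=m+n\le N$ and $L=\log N$. The condition $\epsilon\le c$ forces $N$ to be large. Each of the three sums has the form $\sum_ia_i\psi(Z_i)$, with $\|a\|=1$, $\mathbb E\psi=0$ and $|\psi(z)|\le1+|\tilde u^\top z|$. For the first two sums, $\tilde u$ is any fixed unit vector.

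The squared sub-Gaussian norm of a sum of independent centered variables is at most $C$ times the sum of their squared norms (Vershynin, 2018, Proposition 2.6.1). Hence $\mathbb E\exp(A^2/C)\le2$ for all $A\in\mathcal F$.

*One pair.* Let $Y=AB$, $\varsigma=\|B\|_{L^2}+\epsilon$ and $|s|\le c/L$. On the event $\{A^2,B^2\le CL\}$ we have $Y^2e^{|sY|}\le CLB^2$. Its complement has probability at most $N^{-4}$, and so contributes at most $CN^{-2}$ to $\mathbb E[Y^2e^{|sY|}]$ by Cauchy–Schwarz. Since $e^z\le1+z+z^2e^{|z|}$,
$$\log\mathbb Ee^{s(Y-\mathbb EY)}\le Cs^2L\varsigma^2 .$$
Apply Chernoff's bound with $s=\pm c\epsilon/(L\varsigma)$, and note that $N\epsilon^2/L=dL$. For any prescribed $C'$, it follows that (9), with a large enough $C$, fails for this pair with probability at most $e^{-C'dL}$.

*A net.* Restrict $a,u,\tilde u$ to $N^{-10}$-nets of their spheres, and restrict $b$ to $N^{-10}\mathbb Z\cap[-N^2,N^2]$. This gives a class $\mathcal F_0$ of size at most $e^{CdL}$, with at most $N^{20d}$ pairs $(u,b)$. Call a patch $Z_i^k$ *exceptional* for $(u,b)$ if $|u^\top Z_i^k-b|\le2N^{-8}$. Write $A^k$ for the value of $A$ on sample $k$. With probability at least $1-N^{-d}$, all of the following hold.

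- (i) Inequality (9) holds on $\mathcal F_0$.
- (ii) For all $i,k$, we have $\|Z_i^k\|<N^2$ and $|\xi^k|\le\tau N^2$.
- (iii) Each net pair $(u,b)$ has at most $6d$ exceptional patches.
- (iv) For each $A\in\mathcal F_0$, the sum of $(A^k)^2$ over any set of at most $12d$ samples is at most $CdL$. For each net vector $\tilde u$, the sum of $(\tilde u^\top Z_i^k)^2$ over any set of at most $6d$ patches is at most $CdL$.

Items (i) and (ii) follow from union bounds. For (iii), there are at most $N^2$ independent patches, each exceptional with probability at most $2N^{-8}$. So the failure probability is at most $N^{20d}(2N^{-6})^{6d}\le N^{-10d}$. For (iv), each sum $\Sigma$ satisfies $\mathbb Ee^{\Sigma/C}\le2^{12d}$, and there are at most $e^{CdL}$ sums. Markov's inequality and a union bound apply.

*Leaving the net.* Given $A\in\mathcal F$, obtain $A'\in\mathcal F_0$ by rounding its parameters, with $b=0$ for $A_{a,u}$ and $B_u$. On a patch of norm below $N^2$, the indicators in $A$ and $A'$ can differ only if the patch is exceptional for the rounded pair. They therefore differ with probability at most $3N^{-8}$. Independence of the patches and Cauchy–Schwarz give $\|A-A'\|_{L^2}\le CN^{-2}$.

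On the sample, (ii) gives $|A^k|\le N^3$ and
$$|A^k-A'^k|\le N^{-7}+\Big(\sum_{i:\ Z_i^k\text{ exceptional}}\big(1+|\tilde u'^\top Z_i^k|\big)^2\Big)^{1/2}.$$
Let $I$ be the set of samples containing an exceptional patch for $A'$ or $B'$. Then $|I|\le12d$. By (iii), (iv) and the last display, the squares of each of $A,A',B,B'$ sum to at most $CdL$ over $I$. Outside $I$, we have $|A^kB^k-A'^kB'^k|\le2N^{-4}$. Thus
$$|\hat{\mathbb E}[AB-A'B']|\le CdL/N\le C\epsilon^2,\qquad |\mathbb E[AB-A'B']|\le CN^{-2}\le C\epsilon^2 .$$
Now (9) follows from (i). ∎

### B. Proofs of the Main Results

**Proof of Lemma 1.** Put $s=\mathbf 1^\top v$ and $s^*=\mathbf 1^\top v^*$. Then
$$\mathcal E=\tfrac12(s-s^*)+\sum_j\Big[v_j\big(\sigma(Z_j^\top w)-\tfrac12\big)-v_j^*\big(\sigma(Z_j^\top w^*)-\tfrac12\big)\Big]-\xi ,$$
and the summands are independent and centered. Define
$$P(\theta)=\mathbb E\big[X\rho(rX)\big(\sigma(X\cos\theta+X'\sin\theta)-\tfrac12\big)\big].$$
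In particular, $P(0)=\frac12\mathbb E[|X|\rho(rX)]=\frac\beta2+\alpha$. For $0<\theta<\pi$, integrating out $X'$ and changing variables gives
$$\mathbb E[X'\rho(rX)\sigma(X\cos\theta+X'\sin\theta)]=\mathbb E[\rho(rX)\phi(X\cot\theta)]=q .$$
At $\theta=0,\pi$, the left side and $q$ both vanish. Multiplying $\mathcal E$ by $\sum_iv_i\rho(Z_i^\top w)Z_i$ and taking expectations yields
$$\mathbb E[g]=\Big(\tfrac\beta2s(s-s^*)+P(0)\|v\|^2-pP(\theta)\Big)u-pq\,u_\perp .$$
By (2), $s(s-s^*)=4v^\top\nabla_vf-J$. This gives (7) with $h=(1-x)P(0)-P(\theta)$.

The function $\rho(rX)+\rho(-rX)$ is nonincreasing in $|X|$. Chebyshev's association inequality gives $P(0)\le\mathbb E\rho(rX)/\sqrt{2\pi}$, so $P(0)\sin\theta\le q$ by (6). Since $\alpha\le2P(0)$, we obtain $\alpha\sin\theta\le2q$.

Under $\theta\mapsto\pi-\theta$, the function $h$ changes sign and $q$ is unchanged. Also $h=0$ at $\theta=0$. So let $0<\theta\le\pi/2$. Then $0\le xP(0)\le P(0)\sin\theta\le q$, and
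$$0\le P(0)-P(\theta)=\mathbb E\big[|X|\rho(rX)\Phi(-|X|\cot\theta)\big].$$
For $\theta\le\pi/4$, the inequality $z\Phi(-z)\le\phi(z)$ bounds this by $q\tan\theta\le q$. For $\theta\ge\pi/4$, it is at most $P(0)\le\sqrt2q$. Hence $|h|\le2q$.

Next, $\bar v(x)=(1-x)v^*+\frac{xs^*}{m+1}\mathbf 1$ gives
$$J=\bar J(x)+v^\top\delta+\frac{xs^*}{m+1}\mathbf 1^\top\delta ,$$
which implies the bound on $J$. Finally, differentiating $\beta(r)=r^{-2}\int z\rho(z)\phi(z/r)\,dz$ gives $r\beta'(r)=\mathbb E[(X^2-2)X\rho(rX)]$. Its modulus is at most $4$. ∎

**Proof of Lemma 2.** Let $M=I-\frac\eta4H$, so that $\frac34I\preceq M\preceq(1-\frac\eta4)I$. By (2),
$$v^{t+1}-v^*=M(v^t-v^*)-\tfrac\eta4x_tv^*.\tag{10}$$
By induction, $\|v^t-v^*\|\le2D$. Hence $\|v^t\|\le3D$, $\|\delta^t\|\le4D$ and $\|\Delta v^t\|\le\eta(m+1)D$. The coefficient of $u$ in (8) then has modulus at most $14\eta(m+1)D^2\le c_w/2$, and $\eta|p_t|\le c_w/20$. Lemma 4 gives
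$$\Delta x_t=-\eta k_tp_t,\qquad \frac{q_t}{3r_t}\le k_t\le\frac{\sin\theta_t}{r_t},\qquad \eta k_t\le1,\qquad |\Delta x_t|\le\tfrac1{20}.\tag{11}$$

*Descent.* The gradient of $f$ in $w$ is discontinuous across the line $\mathbb Rw^*$, so we work in the variables $(v,x)$. There $f$ is quadratic, and
$$\Delta f=-\frac{\|\Delta v\|^2}\eta+\frac{\|\Delta v\|_H^2}8+\frac{p\,\Delta x}4+\frac{\Delta x\,(v^*)^\top\Delta v}4\le-\frac3{4\eta}\|\Delta v\|^2-\frac\eta8kp^2\le0 .$$

*Sign changes.* Put $c_t=\eta^2k_t/4\in[0,\frac14]$. Taking differences in (10) gives
$$\Delta v^{t+1}=M\Delta v^t+c_tp_tv^*.$$
The span of $v^*$ and $\mathbf 1$ is invariant under $M$. If it is a plane, choose a unit vector $v'\perp v^*$ in it with $b:=(v^*)^\top Mv'\ge0$. Otherwise take $v'=0$ and $b=0$.

Let $d_t=p_{t+1}-p_t=(v^*)^\top\Delta v^t$ and $z_t=(v')^\top\Delta v^t$. Substituting $p_t=p_{t+1}-d_t$ gives
$$d_{t+1}=a_td_t+bz_t+c_tp_{t+1},\qquad z_{t+1}=bd_t+a'z_t,\tag{12}$$
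with $a_t,a'\ge\frac12$ and $0\le b\le\frac14$. In particular, once $p_{t+1},d_t,z_t$ are all nonnegative, they remain so.

Suppose that $p$ has the strict signs $+,-,+,-$ at times $t_1<t_2<t_3<t_4\le T$. Moving $t_1$ and $t_3$ towards $t_2$, we may assume that $p_t\le0$ for $t_1<t<t_3$. Then $d_{t_1}<0<d_{t_3-1}$. Let $j$ be the last index in $[t_1,t_3-2]$ with $d_j\le0$.

Since $d_{j+1}>0$ and $p_{j+1}\le0$, (12) gives $bz_j>\frac12|d_j|$. Thus $z_j\ge2|d_j|$, and so $z_{j+1}\ge0$. The numbers $d_{j+1},\dots,d_{t_3-1}$ are positive, so $z_{t_3-1}\ge0$. Therefore $p_{t_3},d_{t_3-1},z_{t_3-1}$ are all nonnegative, which contradicts $p_{t_4}<0$. The opposite sign pattern is excluded by linearity of (12).

*Path lengths.* By (11), the sequence $x_t\in[0,2]$ has at most three monotone pieces. Hence $\sum|\Delta x_t|\le6$. Moreover,
$$\delta^{t+1}=M\delta^t+\Delta x_t\,H^{-1}v^*,\qquad \Delta v^t=-(I-M)\delta^t.\tag{13}$$
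If $\Pi$ is the projection onto an eigenspace of $M$, then
$$\|\Pi\delta^{t+1}\|\le\|\Pi\delta^t\|-\|\Pi\Delta v^t\|+|\Delta x_t| .$$
So $\sum\|\Pi\Delta v^t\|\le4D+6\le10D$. The matrix $M$ has at most two eigenspaces, which proves the last bound. ∎

**Proof of Lemma 3.** Work on the event of Lemma 5. For a suitable unit vector $a$,
$$\mathcal E=\tfrac12\mathbf 1^\top(v-v^*)+\|v-v^*\|A_{a,u}+B_u-\xi .$$
We have $\|B_u\|_{L^2}^2=x/2$ and $\|v-v^*\|_H\le\|\delta\|_H+x$. Therefore
$$|(\hat{\mathbb E}-\mathbb E)[A\mathcal E]|\le C\epsilon S\qquad\text{for all }A\in\mathcal F.\tag{14}$$

By taking limits in $b$ and then differences, (14) extends to the centered sums in which the half-line $(b,\infty)$ is replaced by any interval. Now $\rho(rz)=\int_0^11_{\{\rho(rz)>l\}}\,dl$, and each of these level sets is a disjoint union of at most three intervals. Hence (14) also holds for
$$A=\sum_ia_i\big(Z_i^\top\tilde u\,\rho(Z_i^\top w)-\beta\,\tilde u^\top u\big).$$
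Consequently, the quantities
$$\zeta_0=(\hat{\mathbb E}-\mathbb E)\mathcal E,\qquad \zeta_1=(\hat{\mathbb E}-\mathbb E)\big[\mathcal E(\sigma(Zw)-\tfrac12\mathbf 1)\big],\qquad \zeta_2=(\hat{\mathbb E}-\mathbb E)\big[g-\beta(\mathbf 1^\top v)\mathcal Eu\big]$$
satisfy $|\zeta_0|,\|\zeta_1\|\le C\epsilon S$ and $\|\zeta_2\|\le C\epsilon\|v\|S$. The lemma follows from
$$\nu=\tfrac12\zeta_0\mathbf 1+\zeta_1,\qquad \zeta=\zeta_2-2\beta(v^\top\zeta_1)u,\qquad \|H^{-1/2}\mathbf 1\|\le1 .\qquad∎$$

**Proof of Theorem 1.** Under the assumptions of Lemma 2, we have $\eta|p_t|q_t\le3r_t|\Delta x_t|$ and $\eta\|\delta^t\|\le4\|\Delta v^t\|$. So (8) and Lemma 1 give
$$\big|\Delta r_t+\eta\,\alpha(r_t)\bar J(x_t)\big|\le CD\|\Delta v^t\|+9r_t|\Delta x_t| .\tag{15}$$

*Part (c).* Here $\alpha=0$. Suppose that $r_t\ge30D^2$ for $t\le T$. Since $9|\Delta x_t|\le\frac12$, Lemma 2 and (15) give
$$r_{T+1}\ge r_0\prod_{t\le T}(1-9|\Delta x_t|)-CD^2\ge cr_0-CD^2 .$$
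This is at least $30D^2$ if $C_0$ is large enough. Induction proves (H).

*Convergence and part (b).* Assume (H). By Lemma 2, the loss is nonincreasing, $x_t$ and $v^t$ converge, and $\delta^t\to0$. Since $\alpha\bar J\ge0$, (15) gives $r_t\le C(r_0+D^2)$. The right side of (15) is therefore summable. As $r_t>0$, it follows that
$$\sum_t\alpha(r_t)\bar J(x_t)<\infty,$$
and that $r_t$ converges to some $r_\infty\ge c_w$.

By Lemma 4, all $w^t$ lie in one closed half-plane bounded by $\mathbb Rw^*$. Hence $w^t$ converges. From (6), (11) and $\Delta x_t\to0$, we get $p_\infty\sin\theta_\infty=0$. So the limit is critical.

For a two-sided STE, $\alpha(r_\infty)>0$, and thus $\bar J(x_\infty)=0$. If $m>1$ and $\chi>0$, this forces $x_\infty=0$, which proves (b).

*Rate.* From some time $t_0$ on, $p_t$ does not change sign and $x_t$ is monotone. If $p_\infty\ne0$, then $x_\infty\in\{0,2\}$. By (6) and (11), $|\Delta x_t|$ is eventually at least a fixed positive multiple of $|x_t-x_\infty|$. Monotonicity then gives geometric convergence of $x_t$.

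If $p_\infty=0$, then $x_\infty=1/\kappa$. Suppose that $p_t\ge0$ for $t\ge t_0$; the other case is symmetric. Then $\Delta x_t\le0$. Since $M^jH^{-1}\succeq0$ for all $j\ge0$, (2) and (13) give
$$0\le\kappa(x_t-x_\infty)=(v^*)^\top\delta^t-p_t\le(v^*)^\top M^{t-t_0}\delta^{t_0}\le4D(1-\eta/4)^{t-t_0}.$$

In both cases, (13) shows that $\delta^t$ and $\Delta v^t$ decay geometrically. Either $\alpha\equiv0$ or $\bar J(x_\infty)=0$, so (15) shows the same for $\Delta r_t$. This proves the rate.

*Limits that are not local minimizers.* Fix $\eta$ and $c_w$, and discard the null set where $w^0\in\mathbb Rw^*$. By Lemma 4, the iterates then stay in $\Omega=\mathbb R^m\times(\mathbb R^n\setminus\mathbb Rw^*)$.

If $\kappa\le\frac12$, then $p_t\ge-\|\delta^t\|$, and (11) gives
$$2-x_{t+1}\ge(2-x_t)\big(1-2\eta\|\delta^t\|/c_w\big).$$
The factors exceed $\frac12$, and $\sum\|\delta^t\|<\infty$. So $x_\infty\ne2$, and the limit is a global minimizer.

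If $\kappa>\frac12$, we must exclude the saddle points. Let $\mathcal T$ be the update map on $\Omega$. It is real analytic, because after the substitution $z=rX$ the parameters enter $\alpha,\beta,q,P$ only through powers of $r$ and Gaussian kernels. At $v=0$, its Jacobian is
$$\begin{pmatrix}M&O(1/r)\\O(1)&I\end{pmatrix},$$
which is invertible for large $r$. Hence the Jacobian determinant vanishes only on a null set, and preimages of null sets under $\mathcal T$ are null.

A saddle point that is a limit is fixed by $\mathcal T$. At any saddle point, $\mathbb E[g]=\alpha(r)\bar J(1/\kappa)u$, so if one is fixed, all are. The Jacobian at a saddle point with $r\ge c_w$ is then the identity on the tangent space of the manifold of saddle points. On the quotient, in the coordinates $(v,x)$, it is
$$\begin{pmatrix}M&-\frac\eta4v^*\\-\eta k(v^*)^\top&1\end{pmatrix},\qquad 0<\eta k\le1 .$$
This matrix is similar to the symmetric matrix with the same diagonal blocks and off-diagonal block $-\frac\eta2\sqrt k\,v^*$. The latter is positive definite and has an eigenvalue greater than $1$.

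We now use the center-stable manifold theorem (Shub, 1987, Theorem III.7). Suppose that the Jacobian of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than $1$. Then the points whose forward orbits stay in a small neighborhood lie in a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover the saddle points with $r\ge c_w$. An orbit converging to one of them eventually enters one of countably many null sets. The corresponding initializations therefore form a null set. ∎

**Proof of Theorem 2.** Work on the event of Lemma 3. For $N=\infty$, set $\nu=0$ and $\zeta=0$.

We choose three large constants in order: $\Lambda$, then $C_\omega$, then $K$. In this proof, $C,C_1,C_2$ depend only on $\omega$, and not on these choices. Put
$$\bar k=\Lambda/r_0,\qquad \lambda=\epsilon(\sqrt x+\tau+\epsilon)\le3\bar\epsilon .$$
By (3), $\bar k(D^2+\|v^0\|/\gamma)\le\Lambda/C_\omega$, which we may take as small as needed. Note also that $\chi\le x_*-1\le\gamma/\omega$ and $\gamma\le x_*\le2$.

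Step 2 defines a function $U\ge x$. We prove by induction that
$$r_0/\Lambda\le r_t\le\Lambda r_0,\qquad U_t\le x_*-\gamma/2\tag{16}$$
whenever $\eta t\bar\epsilon\le1$. The case $t=0$ is checked in Step 2. Assume that (16) holds for $t\le T$ and that $\eta(T+1)\bar\epsilon\le1$. The one-step estimates and the sums below refer to $t\le T$.

*Step 1: the second layer.* Let $(z,\ell)$ be either $(\delta,\,C\lambda)$ or $(v-v^*,\,x+C\lambda)$. By (2) and Lemma 3, for small $\epsilon$,
$$\Delta v=-\eta\big(\tfrac14Hz+H^{1/2}z'\big),\qquad \|z'\|\le\tfrac1{16}\|z\|_H+\ell .$$
Since $\eta\|H\|\le1$, expanding the square gives
$$\|\Delta v\|^2\le\eta\big(\tfrac5{16}\|z\|_H+\ell\big)^2,\qquad \|z+\Delta v\|^2\le\|z\|^2-\tfrac\eta8\|z\|_H^2+13\eta\ell^2.\tag{17}$$
With $z=v-v^*$, this yields $\|v^t\|\le CD$ for $t\le T+1$. Hence $\|\Delta v\|\le CD$ and $\eta\epsilon S\le CD$, and (8) gives $\|\Delta w\|\le CD^2$. Since $\bar kD^2$ is small, Lemma 4 applies:
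$$|\Delta x+\eta kp|\le C\eta\epsilon S,\qquad \frac q{3r}\le k\le\bar k.\tag{18}$$

*Step 2: a Lyapunov function.* Let $\hat{\mathbf 1}=\mathbf 1/\sqrt m$, and put
$$a=\sqrt{m+1}\,|\hat{\mathbf 1}^\top\delta|,\qquad b=\|\delta-\hat{\mathbf 1}\hat{\mathbf 1}^\top\delta\| .$$
Then $\|\delta\|_H^2=a^2+b^2$. From $\Delta\delta=-\frac\eta4H\delta-\eta\nu+\Delta x\,H^{-1}v^*$ and Lemma 3,
$$\frac{\Delta a}{m+1}\le-\frac\eta4a+|\Delta x|+C\eta\epsilon S,\qquad \Delta b\le-\frac\eta4b+|\Delta x|+C\eta\epsilon S.\tag{19}$$
Define
$$W=b+\frac{\sqrt\gamma\,a}{m+1},\qquad Q=b+\sqrt\gamma\,a\ge W .$$
We have $|\hat{\mathbf 1}^\top v^*|\le\sqrt{2\chi}\le C\sqrt\gamma$. For large $K$, we also have $2\epsilon/\sqrt\gamma\le\bar k$. Hence
$$|p-\bar p|\le CQ,\qquad \epsilon S\le\bar kQ+\lambda.\tag{20}$$
Moreover, $\bar p\ge\frac12(x_*-x)\ge\gamma/4$. For small $\bar k$, (18)–(20) give
$$|\Delta x+\eta k\bar p|\le C_1\eta(\bar kQ+\lambda),\qquad \Delta W\le-\tfrac\eta8Q+3\eta k\bar p+C\eta\lambda .$$
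Set $U=x+8(C_1+1)\bar kW$. For small $\bar k$,
$$\Delta U\le-\tfrac\eta2k\bar p-\eta\bar kQ+C\eta\lambda.\tag{21}$$

At time $0$, we have $|1-x_0|=|\gamma-(x_*-1)|\le\gamma/\omega$. Thus $b_0\le\|v^0\|+C\gamma$ and $a_0/(m+1)\le\|v^0\|+C\sqrt\gamma$. It follows that $W_0\le C(\|v^0\|+\gamma)$. By (3), $U_0\le x_0+\gamma/2=x_*-\gamma/2$, which is the base case of (16).

*Step 3: decay.* By (16), $2-x\ge2-x_*+\frac\omega2(x_*-1)\ge\frac\omega2$. Therefore
$$\sin\theta\ge\min\{x,2-x\}\ge\omega x/4.\tag{22}$$
By (6) and (18), $k$ is at least a positive multiple of $x$, with a factor that depends only on $\omega,\rho,r_0$. Also $\bar p\ge\frac12(x_*-U)$ and $Q\ge W$. So (21) gives
$$\Delta U\le-2\eta c_*U(x_*-U)+C\eta\epsilon(\sqrt U+\tau+\epsilon)$$
for some $c_*\in(0,\frac1{32}]$ depending only on $\omega,\rho,r_0$.

Let $F=K_1(\epsilon^2+\tau\epsilon)$, with $K_1$ large in terms of $c_*$ and $\omega$. Take $K$ so large that $F\le\frac14$. If $F\le U\le\frac12$, then $x_*-U\ge\frac12$, and the error term is at most $\eta c_*U(x_*-U)$ by the choice of $K_1$. If $U\ge\frac12$, then $U(x_*-U)\ge\gamma/4$, and the same bound follows from $\bar\epsilon\le\gamma/K$. If $U<F$, the error term is at most $F$. Thus
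$$U_t\ge F\ \Rightarrow\ \Delta U_t\le-\eta c_*U_t(x_*-U_t),\qquad U_t<F\ \Rightarrow\ U_{t+1}\le2F .$$
Since $2F\le\frac12\le x_*-\gamma/2$, the second part of (16) holds at time $T+1$.

In the first case, one step multiplies $U/(x_*-U)$ by at most
$$\frac{1-\eta c_*(x_*-U)}{1+\eta c_*U}\le1-\frac{\eta c_*}2 .$$
This ratio starts at no more than $4/\gamma$. Once $U<F$, it never again exceeds $2F$. So for $t\le T+1$,
$$x_t\le U_t\le\frac8\gamma\,e^{-\eta c_*t/2}+2F .$$
Finally, $\lambda\le x+2\epsilon^2+\tau\epsilon$, so (17) gives
$$\|v^{t+1}-v^*\|^2\le(1-\eta/8)\|v^t-v^*\|^2+C\eta(x_t+F)^2 .$$
Solving this recursion proves (4) for $t\le T+1$, with $K$ large. Here we use $D^2\le r_0$.

*Step 4: the norm of the filter.* It remains to prove the first part of (16) at time $T+1$. The time restriction gives $\sum\eta\lambda\le3$. Summing (21) gives $\sum\eta(k\bar p+\bar kQ)\le C$. By (18) and (20),
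$$\sum\eta k(|p|+\bar p)+\sum\eta\epsilon S+\sum|\Delta x|\le C.\tag{23}$$
Summing (19) gives $\sum\eta\|\delta\|\le CD$.

Next, $\|\delta^{t+1}\|^2\le\|\delta^t+\Delta v^t\|^2+CD|\Delta x_t|$. The second inequality of (17), with $z=\delta$, then gives $\sum\eta\|\delta\|_H^2\le CD^2$. By the first inequality of (17),
$$\sum\|\Delta v\|^2\le CD^2.\tag{24}$$

Lemma 1, (22) and $\chi\le C\bar p$ give $\alpha\bar J(x)\le\alpha\chi x\le Cq\bar p$. Also $q\le3rk$. So (8) implies
$$\big|\Delta r-\beta(r)\,\Delta\|v\|^2\big|\le Cr\,\eta k(|p|+\bar p)+\|\Delta v\|^2+CD\eta(\|\delta\|+\epsilon S).\tag{25}$$

Let $\Psi_s$ be the time-$s$ flow of the equation $\dot r=\beta(r)$, and put
$$R_t=\Psi_{-\|v^t\|^2}(r_t),\qquad s_t=\|v^{t+1}\|^2-\|v^t\|^2 .$$
Since $|\beta|\le1$, all the flow lines used in step $t$ stay within distance $CD^2\le r_t/4$ of $r_t$. On that interval $|\beta'|\le C/r_t$. As $\bar kD^2$ is small, Grönwall's inequality shows that $\Psi_{-\|v^{t+1}\|^2}$ is $2$-Lipschitz on the points involved. Taylor's formula gives
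$$|\Psi_{s_t}(r_t)-r_t-\beta(r_t)s_t|\le Cs_t^2/r_t\le C\|\Delta v^t\|^2 .$$
Since $R_t=\Psi_{-\|v^{t+1}\|^2}(\Psi_{s_t}(r_t))$, we obtain
$$|\Delta\log R_t|\le\frac C{r_t}\Big(|\Delta r_t-\beta(r_t)s_t|+\|\Delta v^t\|^2\Big).$$
Sum this inequality, using (23)–(25), $\sum\eta\|\delta\|\le CD$ and $1/r_t\le\bar k$. The result is
$$|\log(R_{T+1}/R_0)|\le C+C\bar kD^2\le C_2 .$$
The ratio $R_t/r_t$ lies in $[\frac12,2]$ for $t\le T+1$. Hence the choice $\Lambda=4e^{C_2}$ closes the induction. ∎

**Proof of Corollary 1.** A spherical cap of angular radius $\varphi\le\pi/2$ has normalized measure at most $\frac12\sin^{n-1}\varphi$. Indeed, its area is at most that of the hemisphere with the same boundary. So for a uniform direction,
$$\mathbb P(x_0>1+\chi/2)\le\tfrac12\cos^{n-1}(\pi\chi/4)\le e^{-n\chi^2/8}.$$
Outside this event, $\gamma\ge\frac12(x_*-1)\ge\chi/2$.

For the second case, $y-\frac12\mathbf 1^\top v^*=A_{v^*,w^*}+\xi$, and $a^\top Z\tilde u$ is the limit of $A_{a,u,\tilde u,b}$ as $b\to-\infty$. Lemma 5 gives $|\hat{\mathbb E}y-\frac12\mathbf 1^\top v^*|\le C\bar\epsilon$ and $\|\hat{\mathbb E}Z\|\le C\epsilon$, and then
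$$\Big\|\hat{\mathbb E}[(y-\hat{\mathbb E}y)Z]-\frac{v^*(w^*)^\top}{\sqrt{2\pi}}\Big\|\le C\bar\epsilon .$$
Comparing the norms of the images of $\hat u$ and $w^*$ gives $|\hat u^\top w^*|\ge1-C\bar\epsilon$. So one of $\pm\hat u$ has $x_0\le\frac12$, and for it $\gamma\ge\max\{\frac12,x_*-1\}$. This data-dependent start is allowed, because the event in Theorem 2 does not depend on the initialization.

In both cases Theorem 2 applies with $\omega=\frac12$, and $K$ depends only on $\rho$. Take $t=\lceil3K\eta^{-1}\log(1/\bar\epsilon)\rceil$. For large $K'$, we have $\eta t\bar\epsilon\le1$ and $t\le K'(m+1)\log N$. The first term of (4) is then at most $K\bar\epsilon^3/\gamma\le\bar\epsilon^2\le2(\epsilon^2+\tau\epsilon)$. ∎

**Proof of Proposition 1.**

1. Suppose that (H) holds. Then $x_t=0$ for all $t$, and $v^t\to v^*$ by (10). Here $\alpha=h=q=0$ and $\beta=1/\sqrt{2\pi}$. So (8) gives $\Delta r_t\le\beta\,\Delta\|v^t\|^2$. Hence $\lim r_t\le r_0-\beta(\|v^0\|^2-1)\le0$, which contradicts (H).

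2. Under (H), (11) gives $x_t=2$ for all $t$. This contradicts the conclusion $x_\infty=0$ in the proof of Theorem 1(b).

3. Draw $w^*$ uniformly from the sphere, and condition on the inputs and on any randomness of the estimator. The labels depend only on the cell that contains $w^*$ in an arrangement of $N$ hyperplanes through the origin. By Cover (1965), the number of cells is at most
$$2\sum_{j<n}\binom{N-1}j\le2\Big(\frac{eN}{n-1}\Big)^{n-1}.$$
For each cell, the estimator succeeds only on one cap of angular radius $\varphi=(n-1)/(2eN)$. Such a cap has measure at most $\frac12\varphi^{n-1}$. The average probability of success is therefore at most $2^{-(n-1)}\le\frac12$, so some $w^*$ has the stated property. ∎
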